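# A Short Convergence Proof for Federated Black-box Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated black-box discrete prompt learning (Fed-BDPL) trains a distribution over prompts using only loss values returned by a language model. Wang et al. (2025) state a convergence bound for it and use that bound to justify FedOne, which activates one client per round. We show that their theorem is false as stated, so it cannot be proved at full strength. We then give a short proof of the same inequality under one added condition, which holds whenever the number of prompts sampled per step is at most twice the number of trainable parameters. Our counterexample shows that the condition cannot be relaxed by more than an absolute constant. The proof uses two elementary lemmas and one descent inequality, and needs neither the variance bound nor the heterogeneity bound assumed in the original. The $\mathcal O(1/\sqrt T)$ rate and the preference for one client follow without the added condition.

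## 1. Introduction

A language model offered as a cloud service can be adapted to a task by tuning its prompt. Black-box discrete prompt learning (Diao et al., 2023) does this with policy gradients, and federated averaging (McMahan et al., 2017) lets many clients train one prompt together. Each gradient estimate is paid for in queries, so a convergence bound is also a bound on cost.

Theorem 3.4 of Wang et al. (2025), reproduced as $(\star)$ in Section 3, is such a bound. Its argument estimates the Hessian entry by entry, controls the disagreement between clients through a heterogeneity assumption, and absorbs that disagreement by solving a quadratic inequality for the learning rate.

Two steps of that argument are invalid. The variance of an estimator built from $I$ prompts is taken to decay like $1/I^2$, whereas it generally decays like $1/I$. The learning rate condition is derived from $\sqrt{1+x}\ge 1+x/2$, which fails for every $x>0$.

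Our proof starts from a different observation. Prompt tokens are sampled independently, so the gradient and Hessian of the expected loss have bounds that depend on neither the prompt length $n$ nor the vocabulary size $N$. The resulting smoothness constant is $nN$ times smaller than the constant $L$ of the original paper. With this gain, the triangle inequality is enough to control the local updates.

Our contributions are the following, where $\eta$ denotes the learning rate.

- We prove $(\star)$, with smaller constants, whenever $I\sqrt{\eta L}\le 2nN$. For $I\le 2nN$ this covers every learning rate, number of local steps and number of active clients that the original statement allows.
- We show that $(\star)$ can fail under all of its original hypotheses once $I\sqrt{\eta L}\ge 4000\,nN$.
- For every $I$, we recover the convergence rate and the one-client conclusion. We also give a second repair of $(\star)$, with $1/I$ in place of $1/I^2$ and a learning rate tied to the number of local steps.

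## 2. Method

We recall the method of Wang et al. (2025).

### 2.1 The Federated Objective

There are $K$ clients, and client $k$ holds a fraction $q_k$ of the data. A prompt is a sequence $\Phi=(\phi_1,\dots,\phi_n)\in\{1,\dots,N\}^n$. Its loss on an example $\psi$ is $\ell(\Phi;\psi)$, and its mean loss on the data of client $k$ is $\mathcal L^k(\Phi)$.

The trainable parameter $\alpha=(\alpha_{ij})$ has $d=nN$ entries. Given a temperature $\tau>0$ and a noise array $g$, prompts follow the Gumbel-Softmax law (Jang et al., 2017)

$$
P_{\alpha,g}(\Phi)=\prod_{i=1}^n p_{i,\phi_i},\qquad
p_{ij}=\frac{\exp((\log\alpha_{ij}+g_{ij})/\tau)}{\sum_{l}\exp((\log\alpha_{il}+g_{il})/\tau)}. \tag{1}
$$

We allow $g$ to have any fixed law. This includes Gumbel noise that is *resampled* at each step, as in the original algorithm. It also includes noise that is *frozen* at one value, which is how the original lemmas treat it. The objectives are

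$$
F^k(\alpha)=\mathbb E_g\,\mathbb E_{\Phi\sim P_{\alpha,g}}\mathcal L^k(\Phi),\qquad F=\sum_k q_kF^k .
$$

The original theorem supposes that all iterates satisfy $\alpha_{ij}\ge\nu>0$. To avoid needing this, we replace $\log$ in (1) by the function $\omega$ that equals $\log$ on $[\nu,\infty)$ and follows its tangent line below $\nu$. Runs that satisfy the original hypothesis are unchanged.

### 2.2 The Client's Gradient Estimate

In one local step, a client draws $g$ and, independently, a uniform mini-batch of size at least $B$. It then samples $I\ge2$ independent prompts $\Phi^r\sim P_{\alpha,g}$ and queries their mean losses $\ell_r$ on the mini-batch. With $s_r=\nabla_\alpha\log P_{\alpha,g}(\Phi^r)$ and $\bar\ell=\frac1I\sum_r\ell_r$, its estimate is

$$
\hat\nabla=\frac1{I-1}\sum_{r=1}^I(\ell_r-\bar\ell)\,s_r. \tag{2}
$$

### 2.3 Algorithm

Each round of Fed-BDPL has three stages.

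1. The server samples clients $k_1,\dots,k_{K_*}$ from $q$, with replacement and independently of the past, and sends them its parameter.
2. Each selected copy $b=1,\dots,K_*$ takes $E$ steps $\alpha^b\leftarrow\alpha^b-\eta\hat\nabla^b$, using fresh samples at every step.
3. The server replaces its parameter by the mean of the copies.

FedOne is the case $K_*=1$. As in the original analysis, $t$ counts local steps across rounds, $\alpha_t^b$ is the point from which copy $b$ takes step $t$, and $\alpha_t=\frac1{K_*}\sum_b\alpha_t^b$. Thus

$$
\alpha_{t+1}=\alpha_t-\frac{\eta}{K_*}\sum_b\hat\nabla_t^b . \tag{3}
$$

## 3. Convergence Analysis

### 3.1 Assumptions

Wang et al. make three assumptions. **Our main theorem uses only the second.** Below, $\nabla_i$ is the gradient with respect to row $i$ of $\alpha$.

**Assumption 3.1 (Bounded variance).** For each $k$ and $i$, the gradient $\nabla_i$ of the expected loss on one uniformly drawn example of client $k$ has variance at most $\sigma_\psi^2$ about its mean $\nabla_iF^k$.

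**Assumption 3.2 (Bounded loss).** $|\ell(\Phi;\psi)|\le G$ for all prompts and examples.

**Assumption 3.3 (Bounded heterogeneity).** There is $\lambda\ge1$ such that, for each $i$ and all local parameters $\alpha^k$,

$$
\sum_kq_k\|\nabla_iF^k(\alpha^k)\|^2\le\lambda\Big\|\sum_kq_k\nabla_iF^k(\alpha^k)\Big\|^2 .
$$

### 3.2 The Convergence of Fed-BDPL

Set

$$
R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\alpha_t)\|^2,\qquad
L=\frac{nGN(\tau+1)}{\tau^2\nu^2},\qquad
\sigma_\alpha^2=\frac{8G^2N}{\tau^2\nu^2}.
$$

The original theorem asserts that Assumptions 3.1–3.3 and $\eta<\min\{1/(L\lambda),1/L\}$ imply

$$
R_T\le\frac{4G}{\eta T}
+\Big[2(E+1)\Big(1+\frac1{K_*}\Big)+2\Big]\Big(\frac{n\sigma_\psi^2}{B}+\frac{n\sigma_\alpha^2}{I^2}\Big). \tag{$\star$}
$$

**Theorem 3.4.** *Under Assumption 3.2, for all $\eta>0$, $I\ge2$ and $T,E,K_*,B\ge1$,*

$$
R_T\le\frac{2G}{\eta T}+\eta LE\,n\sigma_\alpha^2\Big(\frac1{2dI}+\frac1{6d^2}\Big). \tag{4}
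$$

*In particular, if $\eta\le1/L$ and $I\sqrt{\eta L}\le2nN$, then*

$$
R_T\le\frac{2G}{\eta T}+\frac{2E\,n\sigma_\alpha^2}{I^2}, \tag{5}
$$

*and hence $(\star)$ holds.*

Appendix A contains the whole proof. The next statement, proved in Section 4, shows that the added condition cannot be dropped.

**Proposition 3.5.** *For every $n\ge1$ and $\kappa\in(0,\frac12)$ there is an instance with $N=2$, $K_*=1$, $\lambda=2$ and $\eta L=\kappa$ with the following properties. Assumptions 3.1–3.3 hold, every iterate satisfies $\alpha_{ij}\ge\nu$, and $(\star)$ fails whenever $I\sqrt{\eta L}\ge4000\,nN$. This is so for both resampled and frozen noise.*

The two conclusions that Wang et al. draw from $(\star)$ follow from (4), with no restriction on $I$.

**Corollary 3.6 (Convergence rate).** *Under Assumption 3.2, let $\eta=\min\{\eta_0,T^{-1/2}\}$ for a constant $\eta_0>0$. Then $R_T=\mathcal O(1/\sqrt T)$, uniformly in $B\ge1$, $I\ge2$ and $K_*\ge1$.*

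This includes the original choice $\eta_0=1/(L\lambda)$, $B=\sqrt T$, $I=T^{1/4}$. It also shows that neither sample size has to grow.

**Corollary 3.7 (Number of active clients).** *The number of steps $T_\epsilon$ after which (4), with its best learning rate, guarantees $R_T\le\epsilon^2$ does not depend on $K_*$. The corresponding query budget $IK_*T_\epsilon$ is therefore smallest at $K_*=1$.*

**Remark 3.8.** Like the original corollary, this compares guaranteed budgets. It is not a lower bound on the queries needed when $K_*>1$.

The original assumptions also support a second repair, valid for every $I$. It is proved in Appendix B and is not used in Theorem 3.4.

**Proposition 3.9.** *Suppose that the noise is frozen, Assumptions 3.1–3.3 hold, and $\eta\le nN/(10\lambda EL)$. Then*

$$
R_T\le\frac{4G}{\eta T}+\frac{5\eta L}{nN}\Big(\frac{n\sigma_\psi^2}{B}+\frac{n\sigma_\alpha^2}{I}\Big).
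$$

*In particular, $(\star)$ holds with $I$ in place of $I^2$.*

## 4. A Toy Counterexample

The right side of $(\star)$ can be made small within a single long round. But if the client chosen for that round has nothing to learn, the parameter never moves. We turn this into a proof of Proposition 3.5.

**Setup.** Take $N=2$, $G=\nu=1$, $\tau=10$ and $K_*=B=1$. Then $L=0.11d$, $n\sigma_\alpha^2=0.08d$ and $\eta=\kappa/L<3$. Run one round of length $T=E=\lceil40000/\eta\rceil$, so that $40000\le\eta E<40003$. Start with $\alpha_{11}=1$ and all other entries equal to $5000$.

There are two clients with one example each, so $q_1=q_2=\frac12$ and $\sigma_\psi=0$. Their losses are

$$
\mathcal L^1(\Phi)=0,\qquad \mathcal L^2(\Phi)=1-2\cdot\mathbf 1\{\phi_1=1\}.
$$

**The hypotheses hold.** Assumptions 3.1 and 3.2 are immediate. Since $F^1=0$, Assumption 3.3 holds with equality for $\lambda=2$. The learning rate is admissible because $\kappa<\frac12$.

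Client 1 never moves. For client 2, as long as all entries are at least $1$, entry $(i,j)$ of (2) equals $C_{ij}/(\tau\alpha_{ij})$. Here $C_{ij}$ is the sample covariance of $\ell_r$ and $\mathbf 1\{\phi_i^r=j\}$.

We have $C_{11}\le0$, so $\alpha_{11}$ never decreases. Cauchy–Schwarz gives $|C_{ij}|\le\frac{I}{2(I-1)}\le1$, so each other entry decreases by at most $\eta E/10<4001$ in total. By induction, all entries stay at least $\nu=1$ on every run.

**The left side of $(\star)$.** We have $F=\frac12-\mathbb E_g\,p_{11}$. At the initial point, $p_{11}=1/(1+e^{-z})$ with $z=(g_{11}-g_{12}-\log5000)/10$. For independent standard Gumbel noise, and also for $g=0$,

$$
\mathbb Ez^2\le\frac{\pi^2/3+(\log5000)^2}{100}<0.8 .
$$

Since $p_{11}(1-p_{11})=\frac14\big(1-\tanh^2\frac z2\big)\ge\frac14-\frac{z^2}{16}$,

$$
\Big|\frac{\partial F}{\partial\alpha_{11}}(\alpha_0)\Big|=\frac{\mathbb E[p_{11}(1-p_{11})]}{10}\ge\frac1{50}.
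$$

Client 1 is selected with probability $\frac12$, and then $\alpha_t=\alpha_0$ throughout. Hence $R_T\ge2\cdot10^{-4}$. By Jensen's inequality, the same bound holds if $g$ is frozen at a Gumbel draw and $R_T$ is averaged over that draw.

**The right side of $(\star)$.** The condition on $I$ reads $I^2\ge1.6\cdot10^7\,d/(0.11\eta)$. The right side is therefore

$$
\frac4{\eta E}+\frac{(4E+6)\cdot0.08d}{I^2}
\le10^{-4}+\frac{0.0088\,\eta(4E+6)}{1.6\cdot10^7}<1.9\cdot10^{-4},
$$

where we used $\eta(4E+6)<160030$. Thus $(\star)$ fails. $\square$

## 5. Related Works

### 5.1 Federated Learning

The closest work is Wang et al. (2025), to whom the setting, the inequality $(\star)$ and the one-client principle are due. Their analysis follows the gradient diversity approach of Haddadpour and Mahdavi (2019). We know of no other proof or earlier correction of $(\star)$.

Tracking the averaged iterate, and bounding local movement by a second moment, are standard steps that we take from Stich (2019) and Yu et al. (2019). Within a round, the iterate is correlated with the selected clients. We handle this by comparing a Lipschitz error term with its value at an earlier iterate, a device used for Markovian noise by Bhandari et al. (2018).

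Proposition 3.9 adapts the round-by-round analysis of Karimireddy et al. (2020). Z. Wang et al. (2026) analyze partial participation without a heterogeneity assumption under a much more general noise model. Their bound concerns the server iterates, obtains a speedup in $K_*$, and requires a learning rate of order at most $1/E$. Theorem 3.4 has no such restriction, which is what lets it reach the learning rates in $(\star)$.

### 5.2 Policy Gradient Estimation

The estimator (2) is the leave-one-out REINFORCE estimator of Kool et al. (2019). Zhou et al. (2026) study it as a U-statistic, whose variance has leading order $1/I$. Smoothness bounds through moments of the score appear in Papini et al. (2022) and Yuan et al. (2022). Lemma A.1 applies that method to the product law (1).

## 6. Discussions and Future Works

**Why $1/I^2$ survives.** The variance bound in Lemma A.2 is $n\sigma_\alpha^2/I$. In (4) it is multiplied by $\eta L/d$, which is at most $2/I$ under our condition. The second power of $I$ thus comes from the slack in $L$, and does not reflect a faster decay of the variance.

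**What remains open.** Theorem 3.4 and Proposition 3.5 leave a gap between the constants $2$ and $4000$. The counterexample also uses $N=2$ and many local steps. We have not determined the exact threshold for large vocabularies, or whether $(\star)$ holds for arbitrarily large $I$ when $E$ is small.

## 7. Conclusion

The published bound for Fed-BDPL needs a restriction. Under one that cannot be relaxed beyond an absolute constant, it follows from bounded loss by a short descent argument. The convergence rate and the comparison of query budgets behind FedOne hold without that restriction.

## References

- Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- Diao, S., et al. Black-box prompt learning for pre-trained language models. *TMLR*, 2023.
- Haddadpour, F. and Mahdavi, M. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
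- Jang, E., Gu, S., and Poole, B. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.
- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- Kool, W., van Hoof, H., and Welling, M. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.
- McMahan, B., et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Papini, M., Pirotta, M., and Restelli, M. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.
- Stich, S. U. Local SGD converges fast and communicates little. *ICLR*, 2019.
- Wang, G., Fang, J., Yin, M. J., Gu, B., Chen, X., Wang, B., Chang, Y., and Ling, C. FedOne: Query-efficient federated learning for black-box discrete prompt learning. *ICML*, 2025. arXiv:2506.14929.
- Wang, Z., Huang, K., Johansson, K. H., and Pu, S. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
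- Yu, H., Yang, S., and Zhu, S. Parallel restarted SGD with faster convergence and less communication. *AAAI*, 2019.
- Yuan, R., Gower, R. M., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- Zhou, H., Ye, K., Xu, E., Zhu, J., Yang, Y., Gong, S., and Shi, C. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## Appendix A. Convergence Analysis

### A.1 Notations

For a random vector $Z$, let $\operatorname{sd}(Z)=(\mathbb E\|Z-\mathbb EZ\|^2)^{1/2}$, which satisfies the triangle inequality. Put

$$
\Gamma=\frac{G}{\sqrt2\,\tau\nu},\qquad
\beta=\frac{G(1+\tau)}{\tau^2\nu^2}=\frac Ld,\qquad
V^2=\Gamma^2+\frac{n\sigma_\alpha^2}{I}.
$$

Note that $n\sigma_\alpha^2=16d\,\Gamma^2$. The function $\omega$ is continuously differentiable with $|\omega'|\le1/\nu$, and $|\omega''|\le1/\nu^2$ away from $\nu$.

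### A.2 Lemmas

In both lemmas, fix $g$ and a function $\ell(\Phi)$ with $|\ell|\le G$. Let $\Phi\sim P_{\alpha,g}$, $f(\alpha)=\mathbb E\,\ell(\Phi)$ and $s=\nabla_\alpha\log P_{\alpha,g}(\Phi)$. Differentiating the finite sums $\sum_\Phi P_{\alpha,g}(\Phi)=1$ and $f$ gives $\mathbb Es=0$ and $\nabla f=\mathbb E[\ell s]$.

The first lemma supplies bounds that do not depend on the dimension.

**Lemma A.1 (Gradient and smoothness).** *For every unit vector $v$, $\mathbb E\langle s,v\rangle^2\le1/(2\tau^2\nu^2)$. Moreover, $\|\nabla f\|\le\Gamma$ and $\nabla f$ is $\beta$-Lipschitz.*

*Proof.* We have $P_{\alpha,g}(\Phi)\propto\exp\big(\frac1\tau\sum_i(\omega(\alpha_{i,\phi_i})+g_{i,\phi_i})\big)$. The first two derivatives of the exponent in direction $v$ are

$$
X=\frac1\tau\sum_i\omega'(\alpha_{i,\phi_i})\,v_{i,\phi_i},\qquad
Y=\frac1\tau\sum_i\omega''(\alpha_{i,\phi_i})\,v_{i,\phi_i}^2 .
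$$

Thus $S:=\langle s,v\rangle=X-\mathbb EX$ and $|Y|\le1/(\tau\nu^2)$.

A random variable with values among $a_1,\dots,a_N$ has variance at most $\frac14(\max_j a_j-\min_j a_j)^2\le\frac12\sum_ja_j^2$. The summands of $X$ are independent, so

$$
\mathbb ES^2\le\frac1{2\tau^2\nu^2}\sum_{i,j}v_{ij}^2=\frac1{2\tau^2\nu^2}.
$$

Cauchy–Schwarz now gives $|\partial_vf|=|\mathbb E[\ell S]|\le\Gamma$.

Away from the hyperplanes $\alpha_{ij}=\nu$ we may differentiate again. Since $\partial_vS=Y-\mathbb EY-\mathbb ES^2$,

$$
|\partial_v^2f|=\big|\mathbb E[\ell\,(S^2+\partial_vS)]\big|
=\big|\mathbb E[(\ell-\mathbb E\ell)(S^2+Y)]\big|
\le\frac{2G}{2\tau^2\nu^2}+\frac{G}{\tau\nu^2}=\beta,
$$

where the inequality uses $|\ell-\mathbb E\ell|\le2G$ for the first term and $\mathbb E|\ell-\mathbb E\ell|\le\operatorname{sd}(\ell)\le G$ for the second. So the Hessian has operator norm at most $\beta$ off these hyperplanes. As $\nabla f$ is continuous across them, it is $\beta$-Lipschitz. $\square$

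The second lemma controls the noise from sampling prompts.

**Lemma A.2 (Mean and variance).** *The estimator (2), with $\ell_r=\ell(\Phi^r)$, satisfies $\mathbb E\hat\nabla=\nabla f$ and $\operatorname{sd}(\hat\nabla)^2\le n\sigma_\alpha^2/I$. Hence $\mathbb E\|\hat\nabla\|^2\le V^2$.*

*Proof.* With bars denoting averages over the $I$ samples, $\hat\nabla=\frac I{I-1}\big(\overline{\ell s}-\bar\ell\,\bar s\big)$. Independence and $\mathbb Es=0$ give $\mathbb E[\bar\ell\,\bar s]=\nabla f/I$, so $\mathbb E\hat\nabla=\nabla f$.

Summing the first bound of Lemma A.1 over the coordinate vectors gives $G^2\,\mathbb E\|s\|^2\le d\,\Gamma^2$. Therefore

$$
\operatorname{sd}\big(\overline{\ell s}\big)^2\le\frac{d\,\Gamma^2}{I},\qquad
\operatorname{sd}(\bar\ell\,\bar s)^2\le G^2\,\mathbb E\|\bar s\|^2\le\frac{d\,\Gamma^2}{I}.
$$

Since $I/(I-1)\le2$, the triangle inequality yields $\operatorname{sd}(\hat\nabla)^2\le16d\,\Gamma^2/I=n\sigma_\alpha^2/I$. $\square$

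### A.3 Convergence of Fed-BDPL

**Proof of Theorem 3.4.** Average the two lemmas over the noise and the mini-batch. Then $\nabla F$ and all the $\nabla F^k$ are bounded by $\Gamma$ and are $\beta$-Lipschitz. Given the past, including the selected clients, $\hat\nabla_t^b$ has mean $\nabla F^{k_b}(\alpha_t^b)$ and second moment at most $V^2$.

Fix $t$, let $e=t\bmod E$, and let $x=\alpha_{t-e}$ be the parameter at the start of the round. Each step has expected length at most $\eta V$, so

$$
\mathbb E\|\alpha_t^b-x\|\le e\eta V,\qquad \mathbb E\|\alpha_t-x\|\le e\eta V. \tag{6}
$$

Define $h_k(y,z)=\langle\nabla F(y),\,\nabla F(y)-\nabla F^k(z)\rangle$. Its two factors have norms at most $\Gamma$ and $2\Gamma$. Changing one factor at a time gives

$$
|h_k(y,z)-h_k(x,x)|\le\beta\Gamma\big(3\|y-x\|+\|z-x\|\big).
$$

The client $k_b$ has law $q$ and is independent of $x$, so $\mathbb E\,h_{k_b}(x,x)=0$. Together with (6), this gives

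$$
\mathbb E\,h_{k_b}(\alpha_t,\alpha_t^b)\le4e\eta\beta\Gamma V. \tag{7}
$$

Consequently,

$$
\begin{aligned}
\mathbb EF(\alpha_{t+1})-\mathbb EF(\alpha_t)
&\overset{(a)}\le-\frac\eta{K_*}\sum_b\mathbb E\big\langle\nabla F(\alpha_t),\nabla F^{k_b}(\alpha_t^b)\big\rangle+\frac{\eta^2\beta V^2}2\\
&\overset{(b)}\le-\eta\,\mathbb E\|\nabla F(\alpha_t)\|^2+\eta^2\beta\Big(4e\Gamma V+\frac{V^2}2\Big),
\end{aligned}
$$

where (a) applies $\beta$-smoothness to the update (3), and (b) uses (7).

Now sum over $t<T$. We have $|F|\le G$, and the average of $e$ is at most $(E-1)/2$. Using $2\Gamma V\le2\Gamma^2+V^2/2$, we obtain

$$
R_T\le\frac{2G}{\eta T}+\eta\beta\Big(2(E-1)\Gamma V+\frac{V^2}2\Big)
\le\frac{2G}{\eta T}+\eta\beta E\Big(2\Gamma^2+\frac{V^2}2\Big).
$$

This proves (4), because $\beta=L/d$ and

$$
2\Gamma^2+\frac{V^2}2=n\sigma_\alpha^2\Big(\frac1{2I}+\frac5{32d}\Big)\le n\sigma_\alpha^2\Big(\frac1{2I}+\frac1{6d}\Big).
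$$

Finally, suppose $\eta L\le1$ and $I\sqrt{\eta L}\le2d$. Then $\eta L\le2d/I$ and $\eta L\le4d^2/I^2$. The last term of (4) is thus at most $(1+\frac23)En\sigma_\alpha^2/I^2$, which proves (5). $\square$

**Proof of Corollaries 3.6 and 3.7.** Write (4) as $R_T\le2G/(\eta T)+C\eta$. The constant $C$ does not depend on $T$, $B$ or $K_*$, and it decreases with $I$. For $\eta=\min\{\eta_0,T^{-1/2}\}$,

$$
R_T\le\frac{2G}{\eta_0T}+\frac{2G+C}{\sqrt T}.
$$

The best learning rate is $\eta=\sqrt{2G/(CT)}$, which gives $R_T\le\sqrt{8GC/T}$. Hence $T_\epsilon=\lceil8GC/\epsilon^4\rceil$, and each step costs $IK_*$ queries. $\square$

## Appendix B. Proof of Proposition 3.9

Let $\sigma^2=n\sigma_\psi^2/B+n\sigma_\alpha^2/I$. By Lemma A.2, Assumption 3.1 and the law of total variance, the errors $\xi_j^b=\hat\nabla_j^b-\nabla F^{k_b}(\alpha_j^b)$ are martingale differences with second moment at most $\sigma^2$.

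Consider a round of $m\le E$ steps, since the last one may be incomplete. Condition on its starting point $x$ and number its steps from $0$. Put

$$
u=\|\nabla F(x)\|,\qquad \delta=\eta\beta m\le\frac1{10\lambda},\qquad
w=\beta\max_{b,\;e\le m}\big(\mathbb E\|\alpha_e^b-x\|^2\big)^{1/2}<\infty,
$$

where $\alpha_m^b$ is taken before averaging. For $e\le m$,

$$
x-\alpha_e^b=\eta e\nabla F^{k_b}(x)+\eta\sum_{j<e}\big(\nabla F^{k_b}(\alpha_j^b)-\nabla F^{k_b}(x)\big)+\eta\sum_{j<e}\xi_j^b. \tag{8}
$$

Minkowski's inequality and Assumption 3.3 give $w\le\delta\sqrt\lambda\,u+\delta w+\sqrt{\delta\eta\beta}\,\sigma$. Since $4/(1-\delta)^2\le5$,

$$
\frac{2w^2}{\delta}\le5\big(\delta\lambda u^2+\eta\beta\sigma^2\big)\le\frac{u^2}2+5\eta\beta\sigma^2. \tag{9}
$$

Smoothness and the expectation of (8) give

$$
\mathbb E\|\nabla F(\alpha_e)\|^2\le(u+w)^2,\qquad
\frac{\mathbb EF(\alpha_m)-F(x)}{\eta m}\le-u^2+uw+\frac{w^2}{2\delta}.
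$$

Adding twice the second inequality to the average of the first,

$$
\frac1m\sum_{e<m}\mathbb E\|\nabla F(\alpha_e)\|^2+\frac{2(\mathbb EF(\alpha_m)-F(x))}{\eta m}
\le-u^2+4uw+w^2+\frac{w^2}\delta
\overset{(a)}\le-\frac{u^2}2+\frac{2w^2}\delta
\overset{(b)}\le5\eta\beta\sigma^2,
$$

where (a) uses $4uw\le u^2/2+8w^2$ and $9\le1/\delta$, and (b) uses (9). Multiply by $m$, take expectations and sum over the rounds. The values of $F$ telescope, so $R_T\le4G/(\eta T)+5\eta\beta\sigma^2$. The last claim of the proposition follows from $5\eta\beta\le\frac12$. $\square$
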